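\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\DeclareMathOperator*{\E}{\mathbb{E}}

\title{A short proof of Fourier concentration for read-$k$ DNFs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In 2021 Lecomte and Tan proved that all but $\eps$ of the Fourier weight of a
size-$s$ read-$k$ DNF lies on $(s/\eps)^{O(\log\log k\,\log(1/\eps))}$
coefficients (for $k\ge4$ and $\eps\le1/2$). We give a short, self-contained
proof that needs no switching lemma and no encoding argument. It also yields
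their $\mathrm{poly}(s)$ bound for small read and constant $\eps$, for $k$ up
to $\log s/(\log\log s)^2$. These bounds are known, and our contribution is
the proof.

The proof studies one decision tree, which tests whether a set of variables
hits every term satisfied by a given input.
\end{abstract}

\section{Introduction}

A basic question about DNF formulas is how many Fourier coefficients it takes
to approximate them. Call a function \emph{$\eps$-concentrated on $M$
coefficients} if some $M$ of its coefficients carry all but $\eps$ of its
Fourier weight. Throughout, $0<\eps\le1/2$. The classical answer and the
conjectured one are both due to Mansour~\cite{Man92,Man94}.

\medskip\noindent\textbf{Mansour's theorem.}
\emph{A DNF with $s$ terms is $\eps$-concentrated on
$(s/\eps)^{O(\log\log(s/\eps)\log(1/\eps))}$ coefficients.}

\medskip\noindent\textbf{Mansour's conjecture.}
\emph{For each fixed $\eps$, a number of coefficients polynomial in $s$ is
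enough.}

\medskip
A DNF is \emph{read-$k$} if no variable appears in more than $k$ terms. As $k$
is only an upper bound, we always take $k\ge4$, so that $\log\log k\ge1$. The
purpose of this paper is to give a simple proof of the main theorem of Lecomte
and Tan.

\begin{theorem}[\cite{LT21}]\label{thm:main}
A read-$k$ DNF with $s$ terms is $\eps$-concentrated on
$(s/\eps)^{O(\log\log k\,\log(1/\eps))}$ coefficients.
\end{theorem}

Their second theorem removes the factor $\log\log k$ when $k$ is at most about
$\log\log s$, and they conjectured that this could be extended to about
$\log s$. A short additional argument gives the second theorem in this
extended range. (A still wider range is now known; see below.)

\begin{theorem}\label{thm:small}
A read-$k$ DNF with $s$ terms is $\eps$-concentrated on
$(2^{k\log^2k}\,s/\eps)^{O(\log(1/\eps))}$ coefficients. This is
$(s/\eps)^{O(\log(1/\eps))}$ when $k=O(\log s/(\log\log s)^2)$.
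\end{theorem}

The only outside tools we use are Parseval's identity and H\"older's
inequality.

\subsection{Other related work}

The first bounds for read-$k$ DNFs were proved by Klivans, Lee and
Wan~\cite{KLW10} and improved by Servedio and Tan~\cite{ST19}. Three works
from 2026 are closer to ours. We know them through the account of
Gheorghiu~\cite[Section~1.4]{Ghe26}, so we can compare with their statements
but not with the details of their proofs.

The closest is by Correia~\cite[Theorem~7]{Cor26}, who bounds a weighted sum
of the $(1+a)$-th powers of the Fourier coefficients of a read-$k$ DNF, with
$a=1/(4+\log k)$. Gheorghiu points out that this controls the Fourier
$3/2$-norm at low degrees. Adding Tal's tail bound~\cite{Tal17} and discarding
small coefficients then gives Theorem~\ref{thm:main}, even with $2s$ in place
of $s/\eps$. This is the shortest earlier route we know of. Our proof ends in
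the same way, and we claim neither the moment bound nor that last step as new.
What we add is a direct derivation of the moment bound and the tail bound from
the same two short lemmas. In particular we do not need Tal's theorem, which
rests on switching lemmas, even for the version with $2s$
(Remark~\ref{rem:size}).

Wu and Peng~\cite{WP26} and Gajulapalli and Saraogi~\cite{GS26} prove
Mansour's conjecture for read up to $s^{c/\log\log s}$, for any fixed $c$,
which goes well beyond Theorem~\ref{thm:small}. Signed arguments for depth-two
formulas appear in \cite[Lemma~13]{WP26} and \cite[Section~6.1]{Ghe26}, and
our cancellation step may have relatives there.

\subsection{Our techniques}

The proof in \cite{LT21} first invokes H\aa stad's switching
lemma~\cite{Has86} to discard high degrees. It then builds a variant of
Razborov's encoder and decoder~\cite{Raz95}, sorts the sets $S$ into families
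by the typical size of a union of terms covering $S$, and balances a 1-norm
bound against a 2-norm bound across these families. We dispense with all of
these steps. We keep two ideas of Lecomte and Tan: the size of a cover is the
quantity to track, and small read means few covers.

\paragraph{The cancellation.}
Delete all terms that meet a nonempty set $R\subseteq S$. The resulting
formula ignores a variable of $S$, so its coefficient at $S$ vanishes. We may
therefore replace the formula by an alternating sum over all such deletions.
At a fixed input $x$, the summand only records whether $R$ hits every term
that $x$ satisfies. We test this with a decision tree that queries $R$, and
every leaf that does not query all of $S$ cancels.

\paragraph{The sum over $S$.}
The probabilities of reaching the leaves of a decision tree add up to one.
This fact, which is Kraft's inequality, takes the place of both the switching
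lemma and the encoding. The tree itself is the familiar bounded search tree
for hitting sets. It resembles Razborov's decoder, except that $x$ never
changes and there is no encoder to invert.

\paragraph{Bringing in the read.}
A surviving leaf is specified by choosing at most one term for each variable
of $S$, which leaves $(k+1)^{|S|}$ possibilities. H\"older's inequality lets
us pay only the $1/\log(k+1)$ power of this number.

\section{Preliminaries}

Logarithms are in base $2$, and $x$ is uniform in $\{-1,1\}^n$ in all
expectations.

\subsection{Boolean functions and Fourier analysis}

For $h:\{-1,1\}^n\to\mathbb R$ and $S\subseteq[n]$, write
$x^S=\prod_{i\in S}x_i$ and $\wh h(S)=\E[h(x)x^S]$. The \emph{weight} of $S$
is $\wh h(S)^2$, and by Parseval the weights sum to $\|h\|_2^2=\E[h^2]$. We
put $h^{\le d}=\sum_{|S|\le d}\wh h(S)x^S$.

The derivative $D_Sh=\sum_{V\supseteq S}\wh h(V)x^{V\setminus S}$ is the
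average of $x^Sh(x)$ over the variables in $S$. Thus $\E|D_Sh|\le\E|h|$, and
$D_Sh=0$ if $h$ ignores some variable of $S$. If $|h|\le1$ then $|D_Sh|\le1$,
and so
\begin{equation}\label{eq:deriv}
|\wh h(S)|\le\E|D_Sh|
\qquad\text{and}\qquad
\sum_{V\supseteq S}\wh h(V)^2=\E[(D_Sh)^2]\le\E|D_Sh|.
\end{equation}

\begin{fact}\label{fact:threshold}
If $\|h-Q\|_2\le\sqrt\eps/2$ and $\sum_S|\wh Q(S)|^{3/2}\le M$, then $h$ is
$\eps$-concentrated on $64M^4/\eps^3$ coefficients.
\end{fact}

\begin{proof}
Keep the sets with $|\wh Q(S)|\ge\theta=(\eps/4M)^2$. There are at most
$M\theta^{-3/2}=64M^4/\eps^3$ of them. The other sets have total weight at
most $\theta^{1/2}M=\eps/4$ in $Q$, hence at most $\eps$ in $h$ by the
triangle inequality.
\end{proof}

\subsection{DNFs}

Let $f=T_1\vee\dots\vee T_s$ take values in $\{0,1\}$. Each term $T_j$ is a
conjunction of literals on distinct variables, and we also write $T_j$ for its
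set of variables. The DNF has \emph{width} $w\ge1$ if $|T_j|\le w$ for all
$j$. We work with the complement
\[
g=1-f=\prod_j(1-T_j).
\]
The weights of $f$ and $g$ agree except at $\emptyset$, so passing from $g$
back to $f$ costs at most one coefficient.

\section{Hitting sets in place of the switching lemma}

For $R\subseteq[n]$, deleting the terms that meet $R$ turns $g$ into
\[
g_R=\prod_{j:\,T_j\cap R=\emptyset}(1-T_j).
\]
So $g_R(x)=1$ exactly when $R$ meets every term satisfied by $x$. For fixed
$x$, the following decision tree computes $g_R(x)$ with queries of the form
``is $i\in R$?''.

\begin{quote}
Go through the terms satisfied by $x$ in order. Skip a term if it contains a
variable already found to be in $R$. Otherwise \emph{open} it: query all of
its unqueried variables, and reject if none of them is in $R$. Accept on
reaching the end.
\end{quote}

We name a leaf by the pair $(A,U)$, where $U$ is the set of queried variables
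and $A\subseteq U$ is the set of those answered ``yes''. The sets $R$ that
reach it are those with $R\cap U=A$. Let $\mathcal L_x$ be the set of
accepting leaves.

For $(A,U)\in\mathcal L_x$ and $i\in A$, let $T_{\tau(i)}$ be the term whose
opening queried $i$. On an accepting path every opened term produces a
``yes'', so
\begin{equation}\label{eq:cover}
U=\bigcup_{i\in A}T_{\tau(i)},
\qquad\text{where $T_{\tau(i)}$ contains $i$ and is satisfied by $x$.}
\end{equation}

\begin{definition}
For $S\subseteq[n]$ and $t\in\mathbb R$, let
\[
\Phi_S(t)=\E_x\sum_{\substack{(A,U)\in\mathcal L_x\\ A\subseteq S\subseteq U}}
2^{t|U|}.
\]
\end{definition}

We will look at $\Phi_S(t)$ for zero, negative and positive $t$, in that
order. The first two lemmas hold for every DNF.

\begin{lemma}\label{lem:zero}
For every $S$, we have $\E|D_Sg|\le\Phi_S(0)$.
\end{lemma}

\begin{proof}
Let $h=\sum_{R\subseteq S}(-1)^{|R|}g_R$. Since $g_\emptyset=g$ and $g_R$
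ignores the variables of $R$, we have $D_Sg=D_Sh$. Hence $\E|D_Sg|\le\E|h|$.

Now fix $x$, and group the sets $R\subseteq S$ with $g_R(x)=1$ by the leaf
$(A,U)\in\mathcal L_x$ they reach. The group is empty unless $A\subseteq S$,
and in that case it consists of the sets $A\cup B$ with
$B\subseteq S\setminus U$. Their signs sum to $\pm1$ if $S\subseteq U$, and to
$0$ otherwise. So $|h(x)|$ is at most the number of accepting leaves with
$A\subseteq S\subseteq U$.
\end{proof}

\begin{lemma}\label{lem:negative}
For every $\delta>0$, we have $\sum_S(\delta/3)^{|S|}\,\Phi_S(-\delta)\le1$.
\end{lemma}

\begin{proof}
Let $\rho=\delta/3$, so that $2^\delta\ge1+\delta\ln2\ge1+2\rho$. For fixed
$x$, a leaf $(A,U)\in\mathcal L_x$ contributes
\[
2^{-\delta|U|}\sum_{S:\,A\subseteq S\subseteq U}\rho^{|S|}
=2^{-\delta|U|}\rho^{|A|}(1+\rho)^{|U\setminus A|}
\le\Bigl(\frac{\rho}{1+2\rho}\Bigr)^{|A|}
   \Bigl(\frac{1+\rho}{1+2\rho}\Bigr)^{|U\setminus A|}.
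\]
The right side is the probability of reaching this leaf when $R$ contains each
variable independently with probability $\rho/(1+2\rho)$. These probabilities
sum to at most $1$.
\end{proof}

Before using the read, we note that these lemmas already give both of the
estimates behind Mansour's theorem.

\begin{corollary}\label{cor:width}
If $f$ has width $w$, then for every $d\ge0$,
\[
\sum_{|S|\le d}|\wh g(S)|\le(6w)^d
\qquad\text{and}\qquad
\|g-g^{\le d}\|_2^2\le2^{-d/(6w)}.
\]
\end{corollary}

\begin{proof}
By \eqref{eq:cover}, the leaves counted in $\Phi_S$ have $|U|\le w|S|$, so
$\Phi_S(0)\le2^{|S|}\Phi_S(-1/w)$. Lemmas~\ref{lem:zero}
and~\ref{lem:negative} then give $\sum_S(6w)^{-|S|}\E|D_Sg|\le1$. By
\eqref{eq:deriv}, this implies the first bound, and also
\[
\sum_V\Bigl(1+\frac1{6w}\Bigr)^{|V|}\wh g(V)^2
=\sum_S(6w)^{-|S|}\sum_{V\supseteq S}\wh g(V)^2\le1.
\]
The second bound follows because $(1+\frac1{6w})^{6w}\ge2$.
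\end{proof}

\section{How many leaves can contribute to one coefficient?}

The read enters through the following version of the cover count
in~\cite{LT21}.

\begin{lemma}\label{lem:positive}
If $f$ is read-$k$, then $\Phi_S(1)\le(k+1)^{|S|}$ for every $S$.
\end{lemma}

\begin{proof}
By \eqref{eq:cover}, an accepting leaf with $A\subseteq S$ is determined by
the partial map $\tau$, which gives each $i\in S$ either no term or one of the
at most $k$ terms containing $i$. There are at most $(k+1)^{|S|}$ such maps. A
given map can occur only if $x$ satisfies all of its terms, which has
probability at most $2^{-|U|}$. So each map contributes at most $1$ to
$\Phi_S(1)$.
\end{proof}

We now interpolate between negative and positive $t$. With $t=1$ and $K=k+1$,
the next lemma is the low-degree form of Correia's bound~\cite{Cor26}, up to
constants.

\begin{lemma}\label{lem:moment}
Let $0<t\le1$ and $K\ge4$, and suppose that $\Phi_S(t)\le K^{|S|}$ for all
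$S$. Then for every $d\ge0$,
\[
\sum_{|S|\le d}|\wh g(S)|^{3/2}\le\Bigl(\frac{6\log K}{t}\Bigr)^d.
\]
\end{lemma}

\begin{proof}
Let $\delta=1/\log K\le1/2$. The function $\Phi_S$ is a nonnegative
combination of exponentials, so H\"older's inequality gives
$\Phi_S(0)^{1+\delta}\le\Phi_S(-\delta t)\,\Phi_S(t)^\delta$. Using
$|\wh g(S)|\le1$, then \eqref{eq:deriv} and Lemma~\ref{lem:zero}, we get
\[
|\wh g(S)|^{3/2}\le|\wh g(S)|^{1+\delta}\le\Phi_S(0)^{1+\delta}
\le2^{|S|}\,\Phi_S(-\delta t).
\]
By Lemma~\ref{lem:negative}, the sum of the right side over $|S|\le d$ is at
most $2^d\bigl(3/(\delta t)\bigr)^d$.
\end{proof}

\section{Proof of the main theorems}

As usual, it is enough to treat DNFs of small width. Dropping the terms with
more than $w=\log(4s/\eps)$ variables does not increase the read. It changes
$f$ on at most an $\eps/4$ fraction of inputs, and so by at most
$\sqrt\eps/2$ in $2$-norm. If the new DNF is $(\eps/4)$-concentrated on some
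coefficients, then $f$ is $\eps$-concentrated on the same ones. Hence
Theorems~\ref{thm:main} and~\ref{thm:small} follow from
Theorems~\ref{thm:main-width} and~\ref{thm:small-width} below.

\subsection{Arbitrary read}

\begin{theorem}[width version of Theorem~\ref{thm:main}]
\label{thm:main-width}
A read-$k$ DNF of width $w$ is $\eps$-concentrated on
$(\log k)^{O(w\log(1/\eps))}$ coefficients.
\end{theorem}

\begin{proof}
Let $d=6w\log(4/\eps)$ and $Q=g^{\le d}$. Corollary~\ref{cor:width} gives
$\|g-Q\|_2\le\sqrt\eps/2$. Lemmas~\ref{lem:positive} and~\ref{lem:moment} give
$\sum_S|\wh Q(S)|^{3/2}\le(6\log(k+1))^d$. Now apply
Fact~\ref{fact:threshold}.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\subsection{Small read}

When all terms are long, we can take $K$ to be a constant. The double counting
in the next proof is used in \cite{LT21} for terms of equal length.

\begin{lemma}\label{lem:long}
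If $f$ is read-$k$ and every term has at least $L=2k\log k$ variables, then
$\Phi_S(1/2)\le(2e)^{|S|}$ for every $S$.
\end{lemma}

\begin{proof}
An accepting leaf with $A\subseteq S$ is determined by $A$ and the set $J$ of
opened terms. These are among the at most $k|S|$ terms that meet $S$. No
variable lies in more than $k$ of them, so $|U|\ge L|J|/k=2|J|\log k$. A given
pair $(A,J)$ occurs with probability at most $2^{-|U|}$, and therefore
contributes at most $2^{-|U|/2}\le k^{-|J|}$. Summing over $A$ and $J$ gives
at most $2^{|S|}(1+1/k)^{k|S|}\le(2e)^{|S|}$.
\end{proof}

The short terms form a DNF of small width, which Corollary~\ref{cor:width}
handles.

\begin{theorem}[width version of Theorem~\ref{thm:small}]
\label{thm:small-width}
A read-$k$ DNF of width $w$ is $\eps$-concentrated on
$2^{O((w+k\log^2k)\log(1/\eps))}$ coefficients.
\end{theorem}

\begin{proof}
Write $g=ab$, where $a$ is the product of the factors $1-T_j$ with
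$|T_j|\le L=2k\log k$, and $b$ is the product of the others. Set
\[
d=6w\log(16/\eps),\qquad d'=6L\log(16/\eps),\qquad
P=a^{\le d'},\qquad Q=(Pb)^{\le d}.
\]
Then $g-Q=(g-g^{\le d})+((a-P)b)^{\le d}$. Since $|b|\le1$,
Corollary~\ref{cor:width} applied to $g$ and to $a$ gives
\[
\|g-Q\|_2\le\|g-g^{\le d}\|_2+\|a-P\|_2\le\sqrt\eps/2.
\]
For $|S|\le d$ we have
$\wh Q(S)=\sum_{|V|\le d'}\wh a(V)\,\wh b(S\triangle V)$, and here
$|S\triangle V|\le d+d'$. By the triangle inequality in $\ell_{3/2}$,
\[
\Bigl(\sum_S|\wh Q(S)|^{3/2}\Bigr)^{2/3}
\le\sum_{|V|\le d'}|\wh a(V)|\cdot
\Bigl(\sum_{|S|\le d+d'}|\wh b(S)|^{3/2}\Bigr)^{2/3}
\le(6L)^{d'}\cdot2^{O(d+d')}.
\]
The last step uses Corollary~\ref{cor:width} for $a$, and
Lemmas~\ref{lem:long} and~\ref{lem:moment} for $b$. As
$L\log L=O(k\log^2k)$, Fact~\ref{fact:threshold} finishes the proof.
\end{proof}

\begin{remark}\label{rem:size}
Theorems~\ref{thm:main} and~\ref{thm:small} also hold with $2s$ in place of
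$s/\eps$. The width of $f$ was used only to bound $\|g-g^{\le d}\|_2$, so it
suffices to bound this in terms of $s$.

Fix an integer $m\ge0$, and let $\Psi=\sum_{|S|=m}\Phi_S$ and $K=6(s+1)$.
There are at most $(s+1)^m$ choices for the set of opened terms. Given this
set, the number of choices for $A\subseteq S\subseteq U$ is
$2^m\binom{|U|}{m}\le6^m(4/3)^{|U|}\le6^m2^{|U|/2}$. Each contributes at most
$2^{-|U|/2}$ to $\Psi(1/2)$, so $\Psi(1/2)\le K^m$. With $\delta=1/\log K$,
H\"older's inequality and Lemma~\ref{lem:negative} give
\[
\Psi(0)^{1+\delta}\le\Psi(-\delta/2)\,\Psi(1/2)^\delta\le(12\log K)^m.
\]
Thus $\Psi(0)\le(12\log K)^m$, and summing over $m$ gives
$\sum_S(24\log K)^{-|S|}\E|D_Sg|\le2$. As in Corollary~\ref{cor:width}, we
conclude that $\|g-g^{\le d}\|_2^2\le2\cdot2^{-d/(24\log K)}$. This is the
depth-two case of Tal's tail bound.
\end{remark}

\section{Conclusion}

Theorem~\ref{thm:main} comes down to three facts about $\Phi_S(t)$. At $t=0$
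it bounds the derivative $D_Sg$, at negative $t$ it can be summed over $S$,
and at $t=1$ it is bounded in terms of the read.

A sharper count of leaves would not be enough to get Mansour's conjecture from
Lemma~\ref{lem:moment}. Let $k$ be a power of $2$, and take $k$ monotone terms
of length $1+\log k$ that share the variable $x_1$ and are otherwise disjoint.
Then $\Phi_{\{1\}}(t)=\Pr[f=1]\,(2k)^t\ge(2k)^t/4$. So any $t$ and $K$ allowed
in that lemma satisfy $K^2\ge4K\ge(2k)^t$, which forces
$(\log K)/t\ge\frac12\log k$. It would be interesting to know whether the
hitting-set tree, used in some other way, gives an equally short proof of the
results of \cite{WP26,GS26}.

\begin{thebibliography}{KLW10}

\bibitem[Cor26]{Cor26}
Correia, 2026. Cited as reported in \cite[Section~1.4]{Ghe26}, where it is
reference [Cor26].

\bibitem[Ghe26]{Ghe26}
A.~Gheorghiu. Efficient agnostic learning of DNFs with queries.
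arXiv:2612.45248.

\bibitem[GS26]{GS26}
Gajulapalli and Saraogi, 2026. Cited as reported in
\cite[Section~1.4]{Ghe26}, where it is reference [GS26].

\bibitem[H\aa s86]{Has86}
J.~H\aa stad. Almost optimal lower bounds for small depth circuits.
In \emph{STOC}, 1986.

\bibitem[KLW10]{KLW10}
A.~Klivans, H.~K. Lee, and A.~Wan. Mansour's conjecture is true for random DNF
formulas. In \emph{COLT}, 2010.

\bibitem[LT21]{LT21}
V.~Lecomte and L.-Y. Tan. Sharper bounds on the Fourier concentration of DNFs.
In \emph{FOCS}, 2021. arXiv:2109.04525.

\bibitem[Man92]{Man92}
Y.~Mansour. An $O(n^{\log\log n})$ learning algorithm for DNF under the
uniform distribution. In \emph{COLT}, 1992.

\bibitem[Man94]{Man94}
Y.~Mansour. Learning Boolean functions via the Fourier transform. In
\emph{Theoretical Advances in Neural Computation and Learning}, 1994.

\bibitem[Raz95]{Raz95}
A.~Razborov. Bounded arithmetic and lower bounds in Boolean complexity. In
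\emph{Feasible Mathematics II}, 1995.

\bibitem[ST19]{ST19}
R.~Servedio and L.-Y. Tan. Pseudorandomness for read-$k$ DNF formulas.
In \emph{SODA}, 2019.

\bibitem[Tal17]{Tal17}
A.~Tal. Tight bounds on the Fourier spectrum of $\mathrm{AC}^0$.
In \emph{CCC}, 2017.

\bibitem[WP26]{WP26}
Wu and Peng, 2026. Cited as reported in \cite[Section~1.4]{Ghe26}, where it is
reference [WP26].

\end{thebibliography}

\end{document}
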